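\documentclass[10pt,a4paper]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{ass}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator*{\essinf}{ess\,inf}
\DeclareMathOperator{\sech}{sech}
\newcommand{\cF}{\mathcal F}
\newcommand{\cX}{\mathcal X}
\newcommand{\cD}{\mathcal D}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cT}{\mathcal T}
\newcommand{\cE}{\mathcal E}
\newcommand{\bE}{\mathbb E}
\newcommand{\fa}{\mathfrak a}
\newcommand{\fm}{\mathfrak m}
\newcommand{\ve}{\varepsilon}
\allowdisplaybreaks

\begin{document}

\title{Mean-Field Liquidation Games with Child Order Risk}
\author{Claude}
\date{Autonomous unpublished manuscript}
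\maketitle

\begin{abstract}
In liquidation games with self-exciting order flow, the child orders triggered by the players enter only through the drift of the price. We ask what happens when the price variance they generate is also counted as inventory risk. This leads to a nonlinear mean-field game in which the gross volume of the crowd drives the risk of every player. We work without common noise, with a continuous positive child order kernel and with bounded random coefficients, where instantaneous impact and risk sensitivity are bounded away from zero. We prove that an equilibrium always exists, with no weak interaction condition. If the latter two coefficients are continuous at time zero, the equilibrium is unique once positions are \emph{large} enough, and its cost grows like the power $5/2$ of their size. When buyers and sellers offset each other, we study equilibria without net order flow. For an exponential Hawkes kernel, such an equilibrium is unique for all populations and all horizons if and only if the branching ratio is \emph{at least} one.
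\end{abstract}

\section{Introduction}

Since the work of Almgren and Chriss \cite{AC}, optimal liquidation has been understood as a trade-off between market impact and inventory risk. The impact side has been refined in many ways, for instance by allowing for transient impact \cite{GH,OW} and for random liquidity \cite{AJK,KP}. The risk side is usually a running penalty $\lambda_tX_t^2$ on the open position, which is a multiple of the quadratic variation of the value of that position; see \cite{FKTW}. The process $\lambda$ may be random, but it does not react to trading.

Fu, Horst and Xia \cite{FHX} introduced liquidation games in which market buy and sell orders follow Hawkes processes whose base intensities are raised by the players' trades. The resulting child orders create an additional transient impact. They proved existence and uniqueness of equilibria for random coefficients under a weak interaction condition. Single player models in which trading feeds back on future order flow or impact were studied in \cite{AKU,CMK,CHT,FHX2}, and execution against an exogenous Hawkes flow in \cite{AB}.

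The Hawkes specification of \cite{FHX} produces two streams of child orders, and only their \emph{difference} is used. Their \emph{sum} matters as well. A child sell order and a child buy order cancel in the drift of the price, but both add to its variance, in line with the empirical link between the number of trades and volatility \cite{JKL}. This closes a second feedback loop: faster trading triggers more orders, more orders make inventories riskier, and riskier inventories call for faster trading. We ask whether this loop destabilizes the game. Does an equilibrium survive when the loop is strong, and can a crowd frighten itself into a run?

To the best of our knowledge these questions have not been considered. For liquidation games with random impact coefficients, the existence results we know of need a smallness condition \cite{FGHP,FHX}. Results without one rely on deterministic impact coefficients together with a definiteness, no-manipulation or sign structure; see \cite{ANV,CN,CL,FB,FHH}. In all these games the risk coefficient is exogenous. Lehalle and Mouzouni \cite{LM} and Lecl\`ere and Rosenbaum \cite{LR} analyze how a crowd changes the covariance or the regularity of observed prices, but this does not feed back into the players' risk. The economic theory of market runs and risk panics \cite{BTW,BW,MS} suggests that such a feedback produces fragility. We find that it often has the opposite effect.

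First, child order risk makes weak interaction unnecessary for existence. If the sensitivity to this risk is bounded away from zero, however small the bound, then the mean-field game (MFG) has an equilibrium for every horizon, every branching ratio and every size of the random impact coefficients (Theorem \ref{thm:ex}). Without child order risk this is false. The reason is that a large position can only be built up by trading, so that its risk is cubic in its size, while the gains from riding the order flow are quadratic.

Second, uniqueness holds under \emph{strong} interaction. If instantaneous impact and risk sensitivity are continuous at time zero and the mean absolute position $L$ is large enough, the equilibrium is unique (Theorem \ref{thm:large}). The crowd then liquidates on the time scale $L^{-1/2}$ at a cost of order $L^{5/2}$. If the two coefficients are initially the same for all players, the limiting portfolio is an explicit $\sech^2$ profile.

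Third, we consider markets in which buyers and sellers offset each other, and equilibria without net order flow. Such an equilibrium is unique, for any strength of the feedback, if the players share the same deterministic cost coefficients. It is also unique for arbitrary heterogeneous and random coefficients if the child order kernel is nondecreasing, or decreases by at most a factor of six over the trading period (Theorem \ref{thm:bal}). In contrast, whenever the kernel tends to zero, there is a horizon and a population of three types with time-dependent coefficients that has both a calm equilibrium and a run (Theorem \ref{thm:run}). For the exponential kernel this gives a sharp dichotomy: multiplicity is possible exactly when the Hawkes process is \emph{stable}.

Our game is not linear-quadratic, and we do not use the continuation method of \cite{FGHP,FHX}. Existence follows from a cubic a priori bound and Schaefer's theorem. For large positions we use a blow-up argument, with a lower energy bound in the style of Modica and Mortola \cite{MM} and the concavity method of Krasnosel'skii \cite{Kr} for the limit problem. In balanced markets we compare ratios of positive solutions, as is done for delay equations \cite{GL}, and use the metric of Thompson \cite{Th}. The difficulty is that higher risk moves volume to earlier times, so that the equilibrium map need not be monotone.

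Our results do not contain those of \cite{FHX}, where the risk sensitivity is zero and the Hawkes parameters may be random. We exclude common noise, and for finitely many players we only obtain approximate equilibria.

Section \ref{sec:game} sets up the game and Section \ref{sec:ex} proves existence. Large positions are treated in Section \ref{sec:large} and balanced markets in Section \ref{sec:bal}. Section \ref{sec:N} returns to the $N$-player game, and Section \ref{sec:bench} contains explicit formulas for a benchmark model.

\textbf{Notation.} We write $L^2_\cF$ for the progressively measurable square integrable processes, $\langle y,z\rangle=\bE\int y_tz_t\,dt$ and $\|y\|^2=\langle y,y\rangle$. The time interval is $[0,T]$, or $[0,\infty)$ after rescaling. A prime is a time derivative and $\|y\|_H^2=\|y\|^2+\|y'\|^2$. The essential infimum of $y$ is $y_{\min}$ and its supremum norm is $\|y\|_\infty$. The nonnegative continuous functions on $[0,T]$ form the cone $C_+$, and $(\psi*f)_t=\int_0^t\psi(t-s)f_s\,ds$. The letters $c,C$ stand for positive constants whose values may change.

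\section{The liquidation game}\label{sec:game}

\subsection{The risk of child orders}

Consider first one investor who sells at a deterministic rate $\xi$ and holds $X_t$ shares at time $t$. As in \cite{FHX}, market sell and buy orders $N^\pm$ have intensities
\[
\zeta^\pm_t=\zeta^0_t+\xi_t^\pm+\int_0^{t-}\phi(t-s)\,dN_s^\pm ,
\]
where $\xi^\pm$ are the positive and negative parts of $\xi$. Let $\mathcal C^\pm$ count the descendants of the investor's orders. By the cluster representation \cite{HO}, they arrive at the mean rates $\psi*\xi^\pm$, where $\psi=\sum_{j\ge1}\phi^{*j}$. We call $\psi$ the \emph{child order kernel}. In the exponential case the branching ratio is $\alpha/\beta$, and
\begin{equation}\label{exp}
\phi(t)=\alpha e^{-\beta t},\qquad \psi(t)=\alpha e^{-(\beta-\alpha)t}.
\end{equation}
If each order moves the price by $\gamma$, then the transient impact satisfies
\[
dY_t=-\rho Y_t\,dt+\gamma\,(\xi_t\,dt+d\mathcal C^+_t-d\mathcal C^-_t).
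\]
Taking expectations gives the impact process of \cite{FHX}. But $Y$ also has the quadratic variation $\gamma^2(\mathcal C^++\mathcal C^-)$. An investor who penalizes the quadratic variation of her position's value with weight $a$ therefore pays, in addition to the exogenous part $\int\lambda_tX_t^2\,dt$,
\[
a\,\bE\int_0^TX_t^2\,d[Y]_t=\int_0^T\kappa\,(\psi*|\xi|)_t\,X_t^2\,dt,\qquad\kappa:=a\gamma^2 .
\]
This term is our only addition to the model. We call $\kappa$ the \emph{risk sensitivity} and treat it as a free coefficient. For random strategies we follow \cite{FHX,FHX2}: child orders are not observed, and their rates are replaced by expected rates.

\subsection{Many player models}

The following assumption is in force throughout.

\begin{ass}\label{ass}
(i) The filtration $(\cF_t)$ is the augmented filtration generated by a square integrable initial position $\cX$, a random vector $\vartheta$ (the player's type, which may include $\cX$), and a Brownian motion $W$ that is independent of $(\cX,\vartheta)$.

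(ii) The processes $\eta,\lambda,\kappa,\gamma,\rho$ are nonnegative, bounded and progressively measurable for the filtration generated by $\vartheta$ and $W$. Moreover, $\eta_{\min}>0$ and $\kappa_{\min}>0$.

(iii) The kernel $\psi$ is deterministic, continuous and strictly positive on $[0,T]$. We put $\alpha:=\psi(0)$.
\end{ass}

Condition (iii) holds for every continuous $\phi\ge0$ with $\phi(0)>0$, whatever its branching ratio.

A strategy $\xi\in L^2_\cF$ is admissible if $X_t=\cX-\int_0^t\xi_s\,ds$ satisfies $X_T=0$. A \emph{round trip} is an absolutely continuous process $\varphi$ with $\varphi'\in L^2_\cF$ and $\varphi_0=\varphi_T=0$. Given an impact process $Y\in L^2_\cF$ and a child order activity $\ell\in C_+$, the representative player minimizes
\begin{equation}\label{cost}
J(\xi;Y,\ell)=\bE\int_0^T\left\{\eta_t\xi_t^2+\xi_tY_t+(\lambda_t+\kappa_t\ell_t)X_t^2\right\}dt .
\end{equation}
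For $\mu\in L^2(0,T)$ let
\begin{equation}\label{Y}
dY^\mu_t=\left\{-\rho_tY_t^\mu+\gamma_t\big(\mu_t+(\psi*\mu)_t\big)\right\}dt,\qquad Y^\mu_0=0 .
\end{equation}
An \emph{equilibrium} of the MFG is an admissible $\xi$ that minimizes $J(\,\cdot\,;Y^\mu,\ell)$ for
\begin{equation}\label{fix}
\mu=\bE[\xi],\qquad \ell=\psi*\bE|\xi| .
\end{equation}

In the $N$-player game the players have independent copies of the data and use strategies adapted to the joint filtration. The base intensities are raised by $\frac1N\sum_j(\xi^j)^\pm$. With $\bar\xi=\frac1N\sum_j\xi^j$, the cost $J^i$ of player $i$ is \eqref{cost} with her own coefficients and with $(Y,\ell)$ given by
\begin{equation}\label{Ngame}
dY^i_t=\left\{-\rho^i_tY^i_t+\gamma^i_t\big(\bar\xi_t+(\psi*\bE[\bar\xi])_t\big)\right\}dt,\quad Y_0^i=0,\qquad \ell^N=\frac1N\sum_{j=1}^N\psi*\bE|\xi^j| .
\end{equation}
For $\kappa=0$ and the kernel \eqref{exp}, these are the games of \cite{FHX} with constant Hawkes parameters.

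\section{Existence of equilibria}\label{sec:ex}

In this section we first describe the best response to a given pair $(Y,\ell)$ and then solve the fixed point problem \eqref{fix}.

\subsection{Characterization of best responses}

Fix $\ell\in C_+$ and put
\[
\Lambda:=\lambda+\kappa\ell,\qquad \fa(y,\varphi):=\bE\int_0^T\left\{\eta_ty'_t\varphi'_t+\Lambda_ty_t\varphi_t\right\}dt .
\]
The cost $\fa(X,X)+\langle\xi,Y\rangle$ is continuous and uniformly convex in $\xi$. Hence it has a unique admissible minimizer, which is characterized by
\begin{equation}\label{foc}
2\fa(X,\varphi)=\langle Y,\varphi'\rangle\quad\text{for all round trips }\varphi .
\end{equation}
Let $\cD\mu:=(Y^\mu)'$. Integration by parts and \eqref{Y} give
\begin{equation}\label{D}
\langle\xi,Y^\mu\rangle=\langle X,\cD\mu\rangle,\qquad |(\cD\mu)_t|\le C\Big(|\mu_t|+\int_0^t|\mu_s|\,ds\Big).
\end{equation}
The last bound is deterministic and has norm at most $C\|\mu\|$.

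The case $Y=0$ is known; see \cite{AJK} and \cite[Theorem 3]{KP}.

\begin{proposition}[\cite{AJK,KP}]\label{prop:KP}
Let $A$ be the minimal supersolution of the BSDE $dA_t=(A_t^2/\eta_t-\Lambda_t)\,dt+Z_t\,dW_t$ with $A_T=\infty$, and let $m_t:=\exp(-\int_0^tA_s/\eta_s\,ds)$. For every $t<T$,
\[
A_t=\essinf_{X_t=1,\ X_T=0}\bE\left[\left.\int_t^T\{\eta_s\xi_s^2+\Lambda_sX_s^2\}\,ds\,\right|\cF_t\right],
\]
and the infimum is attained by $X_s=m_s/m_t$.
\end{proposition}

The process $A$ is the limit of the solutions with finite constant terminal values. Hence $A$ and $m$ depend only on $(\vartheta,W)$. The Cauchy--Schwarz inequality, the constant rate strategy and the inequality $\eta\xi^2+\Lambda X^2\ge2\sqrt{\eta\Lambda}\,|\xi X|$ yield
\begin{equation}\label{Abound}
\frac{\eta_{\min}}{T-t}\le A_t\le\frac{\|\eta\|_\infty+T^2\|\Lambda\|_\infty}{T-t},\qquad A_t\ge\sqrt{\eta_{\min}\underline\Lambda}\quad\text{if }\Lambda\ge\underline\Lambda\text{ on }[t,T],
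\end{equation}
for any constant $\underline\Lambda\ge0$. Conditioning on $\cF_0$ shows that $\cX m$ is the optimal portfolio for $Y=0$. By \eqref{foc}, the optimal portfolio for general $Y$ is
\begin{equation}\label{dec}
X=\cX m+z,\qquad\text{where $z$ is a round trip with }\ 2\fa(z,z)=\langle Y,z'\rangle .
\end{equation}

\subsection{The fixed point problem}

\begin{theorem}\label{thm:ex}
Under Assumption \ref{ass} the MFG has an equilibrium.
\end{theorem}

\begin{proof}
For $\xi\in L^2_\cF$ define $(\mu,\ell)$ by \eqref{fix}, and let $\Phi(\xi)$ be the best response to $(Y^\mu,\ell)$. By Schaefer's theorem \cite[Theorem 11.3]{GT}, $\Phi$ has a fixed point if it is continuous and compact and if the solutions of $\xi=\sigma\Phi(\xi)$, $\sigma\in[0,1]$, form a bounded set.

\textbf{Step 1.} Let $\xi,\tilde\xi$ be the best responses to $(Y,\ell)$ and $(\tilde Y,\tilde\ell)$. Testing both versions of \eqref{foc} with $X-\tilde X$ gives
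\[
\eta_{\min}\|\xi-\tilde\xi\|\le\tfrac12\|Y-\tilde Y\|+T\|\kappa\|_\infty\|\ell-\tilde\ell\|_\infty\|\tilde X\| .
\]
Thus the best response is continuous on $L^2_\cF\times C_+$. The maps $\xi\mapsto\bE[\xi]$ and $\xi\mapsto\bE|\xi|$ are Lipschitz into $L^2(0,T)$. The operator $\mu\mapsto Y^\mu$ has a bounded integral kernel, so it is Hilbert--Schmidt from $L^2(0,T)$ to $L^2_\cF$. Convolution with $\psi$ is compact from $L^2(0,T)$ to $C[0,T]$ by the Arzel\`a--Ascoli theorem. Hence $\Phi$ is continuous and compact.

\textbf{Step 2.} Let $\xi=\sigma\Phi(\xi)$. Since \eqref{foc} is linear, $\xi$ is the best response to $(\sigma Y^\mu,\ell)$ for the initial position $\sigma\cX$. Let $X$ be its portfolio and put
\[
n_t:=\bE|X_t|,\qquad Q_t:=\int_0^t\bE|\xi_s|\,ds,\qquad\cE:=\fa(X,X).
\]
Then $|n-n_0|\le Q$ and $\ell\ge\psi_{\min}Q$. By Jensen's inequality, and by distinguishing the cases $Q\le r$ and $Q>r$,
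\begin{equation}\label{cubic}
\cE\ge c\Big(\|\xi\|^2+\int_0^TQ_tn_t^2\,dt\Big),\qquad n^2\le(n_0+r)^2+\frac{Qn^2}{r}\quad\text{for all }r>0 .
\end{equation}
Since $\|\ell\|_\infty+\|\mu\|\le C\|\xi\|$, the constant rate strategy costs at most $C(1+\|\xi\|)$. Optimality, \eqref{D} and \eqref{cubic} now give
\[
\cE\le C(1+\|\xi\|)+C\|n\|\,\|\xi\|\le C(1+r)(1+\|\xi\|)+Cr^{-1/2}\cE ,
\]
where $C$ does not depend on $r$, $\sigma$ or $\xi$. For large $r$ the last term is at most $\cE/2$. Hence $\|\xi\|^2\le C(1+\|\xi\|)$, which is the required bound.
\end{proof}

\begin{remark}
The theorem fails for $\kappa=0$. Take $\lambda=\rho=0$, $\eta=\frac12$, $\gamma=2$, $\psi\equiv1$ and $T=\pi$. Testing \eqref{foc} with deterministic round trips shows that $\mu+Y^\mu$ is constant in any equilibrium. Then $V_t=\int_0^t\mu_s\,ds$ solves $V''+2V'+2V=0$ with $V_0=0$, so it is a multiple of $e^{-t}\sin t$. As $V_\pi=\bE[\cX]$, there is no equilibrium unless $\bE[\cX]=0$.
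\end{remark}

\section{Uniqueness for large positions}\label{sec:large}

In the linear-quadratic game the size of the positions plays no role. In our game, multiplying all positions by $L$ is equivalent to multiplying $\kappa$ by $L$. Large positions thus mean strong interaction.

\begin{ass}\label{ass:large}
The initial position is $L\cX$, where $\bE|\cX|=1$, and the other data do not depend on $L$. The processes $\eta$ and $\kappa$ are a.s.\ continuous at $t=0$.
\end{ass}

The $\cF_0$-measurable random variable $k:=\alpha\kappa_0/\eta_0$ is bounded and bounded away from zero. Let $\cQ$ be the set of continuous nondecreasing functions $Q:[0,\infty)\to[0,1]$ with $Q\not\equiv0$. The limit $L\to\infty$ is described by the system
\begin{equation}\label{limit}
\fm''=kQ\fm,\qquad \fm_0=1,\quad\fm_\infty=0,\qquad Q_\tau=\bE\big[|\cX|(1-\fm_\tau)\big].
\end{equation}

\begin{theorem}\label{thm:large}
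Under Assumptions \ref{ass} and \ref{ass:large} the following holds.
\begin{itemize}
\item[(i)] The system \eqref{limit} has a unique solution $(Q,\fm)$ with $Q\in\cQ$.
\item[(ii)] There is $L_0<\infty$ such that the MFG has exactly one equilibrium for every $L\ge L_0$.
\item[(iii)] As $L\to\infty$, the equilibrium portfolio $X^L$ and the equilibrium cost $J^L$ satisfy
\[
\bE\Big[\sup_{t\le T}\big|L^{-1}X^L_t-\cX\fm_{\sqrt L\,t}\big|^2\Big]\to0,\qquad L^{-5/2}J^L\to\bE\big[\cX^2\eta_0|\fm'_0|\big].
\]
\end{itemize}
\end{theorem}

No restriction is placed on $\gamma$, $T$ or the branching ratio. The proof is by compactness and gives no value for $L_0$.

\subsection{The limit system}

For $Q\in\cQ$ the form $\int_0^\infty\{(y')^2+kQy^2\}\,d\tau$ is coercive on $H^1(0,\infty)$, uniformly in $k$. Let $\fm^Q\in H^1$ solve the boundary value problem in \eqref{limit}. By the maximum principle it is positive and convex, with $(\fm^Q)'<0$ and $\fm^Q_\tau\le Ce^{-c\tau}$. For $f\in L^2(0,\infty)$ let $G_Qf$ be the solution $y\in H^1$ of
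\[
-y''+kQy=kf,\qquad y_0=0 .
\]
The operator $G_Q$ preserves positivity and is bounded from $L^2$ to $H^2$, uniformly in $k$. The next lemma gives both uniqueness and nondegeneracy for \eqref{limit}.

\begin{lemma}\label{lem:rigid}
Let $(Q,\fm)$ solve \eqref{limit} with $Q\in\cQ$, and let $\tilde\fm=\fm^{\tilde Q}$ for some $\tilde Q\in\cQ$. If a continuous deterministic function $g$ of at most linear growth satisfies $g=\bE[|\cX|\,G_Q(g\tilde\fm)]$, then $g=0$. In particular, \eqref{limit} has at most one solution with $Q\in\cQ$.
\end{lemma}

\begin{proof}
The functions $G_Q(g\tilde\fm)$ are uniformly bounded in $H^2$. By dominated convergence, $g$ is $C^1$ with $g_0=g_\infty=0$. The function $Q$ is $C^1$ with $Q_0=0$ and $Q'>0$. Hence $|g|/Q$ extends continuously to $[0,\infty)$ and attains its maximum $\theta$.

Put $w:=1-\fm-G_Q(Q\tilde\fm)$. Then
\[
-w''+kQw=kQ(1-\tilde\fm)\ge0,\qquad w_0=0,\quad w_\infty=1 .
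\]
The strong maximum principle and Hopf's lemma give $w>0$ on $(0,\infty)$ and $w'_0>0$. Since $G_Q$ preserves positivity,
\[
|g|\le\theta\,\bE\big[|\cX|\,G_Q(Q\tilde\fm)\big]=\theta\big(Q-\bE[|\cX|w]\big).
\]
If $\theta>0$, it follows that $|g|/Q<\theta$ on all of $[0,\infty)$, where at $\tau=0$ we use $w_0'>0$. This is impossible, so $g=0$.

If $(\tilde Q,\tilde\fm)$ also solves \eqref{limit}, then $\fm-\tilde\fm=G_Q((\tilde Q-Q)\tilde\fm)$. Thus $g=\tilde Q-Q$ satisfies the hypothesis.
\end{proof}

\subsection{Rescaled equilibria}

Let $\ve:=L^{-1/2}\le\min(1,T)$. For an admissible strategy, with $(\mu,\ell)$ as in \eqref{fix}, we put
\[
x_\tau:=\ve^2X_{\ve\tau},\qquad Q_\tau:=\int_0^\tau\bE|x'_\sigma|\,d\sigma,\qquad q_\tau:=\ve^2\ell_{\ve\tau}=\int_0^\tau\psi(\ve(\tau-\sigma))\,dQ_\sigma,\qquad b_\tau:=\tfrac12\ve^4(\cD\mu)_{\ve\tau}.
\]
Beyond $T/\ve$ we extend $b$ and all portfolios by zero, and keep $q$ and the coefficients constant. Portfolios and round trips are now understood on this scale, and $\eta^\ve_\tau:=\eta_{\ve\tau}$, and so on. With
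\[
\fa_\ve(y,\varphi):=\bE\int_0^\infty\left\{\eta^\ve y'\varphi'+(\ve^2\lambda^\ve+\kappa^\ve q)\,y\varphi\right\}d\tau ,
\]
the cost of a rescaled portfolio $y$ against $(Y^\mu,\ell)$ is $L^{5/2}\{\fa_\ve(y,y)+2\langle b,y\rangle\}$. In equilibrium,
\begin{equation}\label{foc2}
\fa_\ve(x,\varphi)=-\langle b,\varphi\rangle\quad\text{for all round trips }\varphi .
\end{equation}

From here on constants do not depend on $\ve$ or on the strategy. We have $\psi_{\min}Q\le q\le\|\psi\|_\infty Q$. The process $b$ is linear in $x$, and by \eqref{D} it is dominated by a deterministic function of norm at most $C\ve\|x'\|$. Put $n:=\bE|x|$ and $\cE:=\fa_\ve(x,x)$. As in \eqref{cubic},
\begin{equation}\label{cubic2}
|n-1|\le Q,\qquad\cE\ge c\Big(\|x'\|^2+\int_0^\infty Qn^2\,d\tau\Big),\qquad n^2\le4+Qn^2 .
\end{equation}
Hence $\|n\|^2\le4T/\ve+C\cE$, and every admissible strategy satisfies
\begin{equation}\label{drift}
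|\langle b,x\rangle|\le C\sqrt\ve\,(1+\cE).
\end{equation}

On the half-line there is no deadline, and a crowd that never trades creates no risk. The main point of the next lemma is that equilibria stay away from this degenerate limit.

\begin{lemma}\label{lem:apriori}
There is $s\ge1$ such that, for all small $\ve$, every equilibrium satisfies
\[
Q_s\ge c,\qquad Q\le1+C\sqrt\ve,\qquad \|x\|_H\le C,\qquad \|b\|\le C\ve,\qquad\fa_\ve(y,y)\ge c\|y\|_H^2\ \text{ for all }y .
\]
Moreover, the rescaled decomposition $x=\cX m+z$ from \eqref{dec} satisfies $0\le m_\tau\le Ce^{-c\tau}$ and $\|z\|_H\le C\ve$.
\end{lemma}

\begin{proof}
We compare $x$ with $y_\tau=\cX(1-\tau/s)^+$ for $1\le s\le T/\ve$. Since $|\langle b,y\rangle|\le C\ve\sqrt{s\cE}\le C\sqrt{\ve\cE}$, optimality and \eqref{drift} give
\begin{equation}\label{compare}
\cE\le C\Big(\frac1s+sQ_s\Big)+C\sqrt\ve\,(1+\cE),
\end{equation}
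with $C$ independent of $s$. Taking $s=1$ and using $Q_1\le C\sqrt\cE$, we get $\cE\le C$ for small $\ve$. On the other hand, $Q_\infty\ge1$ by the liquidation constraint, so \eqref{cubic2} yields
\[
\cE\ge c\int_0^\infty\left\{(Q')^2+Q\big((1-Q)^+\big)^2\right\}d\tau\ge2c\int_0^1\sqrt v\,(1-v)\,dv>0 .
\]
Choosing first $s$ large and then $\ve$ small in \eqref{compare}, we conclude that $Q_s\ge c$.

Consequently $q\ge c$ on $[s,\infty)$. Poincar\'e's inequality on $[0,s+1]$ gives the coercivity of $\fa_\ve$, and the bounds on $x$ and $b$ follow. Since $\fa_\ve(z,z)=-\langle b,z\rangle$, we obtain $\|z\|_H\le C\ve$. As $m$ decreases from $1$ to $0$,
\[
Q_\infty\le1+\sqrt{T/\ve}\,\|z'\|\le1+C\sqrt\ve .
\]
Finally, in the original variables $\Lambda\ge c\ve^{-2}$ on $[\ve s,T]$. There $A\ge c/\ve$ by \eqref{Abound}, which gives the decay of $m$.
\end{proof}

\begin{lemma}\label{lem:stable}
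Consider equilibria along a sequence $\ve_j\to0$ such that $Q^j\to Q$ locally uniformly. Then $Q\in\cQ$. Let $y^j$ be portfolios that vanish from $T/\ve_j$ on, have a common initial value $y_0\in L^2(\cF_0)$, and satisfy $\fa_{\ve_j}(y^j,\varphi)=\langle f^j,\varphi\rangle$ for all round trips $\varphi$. Suppose that $\|f^j-f\|\to0$, where the whole path of $f$ is $\cF_0$-measurable. Then $\|y^j-y\|_H\to0$, where $y$ is the pathwise $H^1$ solution of
\[
-\eta_0y''+\alpha\kappa_0Qy=f
\]
with initial value $y_0$.
\end{lemma}

\begin{proof}
Lemma \ref{lem:apriori} shows that $Q\in\cQ$. By continuity of $\psi,\eta,\kappa$ at zero, the coefficients of $\fa_{\ve_j}$ converge boundedly and a.e.\ to those of $\fa_0(y,\varphi):=\langle\eta_0y',\varphi'\rangle+\langle\alpha\kappa_0Qy,\varphi\rangle$. Put $\hat y^j_\tau:=\min\{1,(T/\ve_j-\tau)^+\}\,y_\tau$. Then $\|\hat y^j-y\|_H\to0$, and $\varphi^j:=y^j-\hat y^j$ is a round trip. Since $\fa_0(y,\varphi^j)=\langle f,\varphi^j\rangle$,
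\[
c\|\varphi^j\|_H^2\le\fa_{\ve_j}(\varphi^j,\varphi^j)=\langle f^j-f,\varphi^j\rangle+\fa_0(y,\varphi^j)-\fa_{\ve_j}(\hat y^j,\varphi^j)\le o(1)\|\varphi^j\|_H
\]
by dominated convergence.
\end{proof}

\subsection{Proof of Theorem \ref{thm:large}}

\textbf{Step 1.} We prove (i) and (iii). Take any sequence of equilibria with $\ve_j\to0$; such sequences exist by Theorem \ref{thm:ex}. Since $\|(Q^j)'\|\le C$, a subsequence of $Q^j$ converges locally uniformly to some $Q\in\cQ$. By \eqref{foc2}, Lemma \ref{lem:stable} applies with $f^j=-b^j\to0$ and gives
\begin{equation}\label{conv}
\|x^j-\cX\fm\|_H\to0,\qquad\fm:=\fm^Q .
\end{equation}
Passing to the limit in $Q^j_\tau=\int_0^\tau\bE|(x^j)'|\,d\sigma$ shows that $(Q,\fm)$ solves \eqref{limit}. With Lemma \ref{lem:rigid} this proves (i), and it follows that \eqref{conv} holds along the whole sequence. This gives the first limit in (iii), because the $H^1$ norm dominates the supremum norm. The rescaled cost converges to $\fa_0(\cX\fm,\cX\fm)$, which equals $\bE[\cX^2\eta_0|\fm_0'|]$ by integration by parts.

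\textbf{Step 2.} Suppose that (ii) fails. Then there are distinct equilibria $x^j,\tilde x^j$ along a sequence $\ve_j\to0$. Put
\[
\delta_j:=\|x^j-\tilde x^j\|_H,\qquad y^j:=\frac{x^j-\tilde x^j}{\delta_j},\qquad g^j:=\frac{\tilde Q^j-Q^j}{\delta_j},\qquad r^j:=\frac{\tilde q^j-q^j}{\delta_j}.
\]
Since $\|(g^j)'\|\le1$, we have $|g^j_\tau|+|r^j_\tau|\le C\sqrt\tau$. Along a subsequence, $g^j\to g$ locally uniformly, and then $r^j\to\alpha g$ locally uniformly by continuity of $\psi$.

Let $\fa_{\ve_j}$ be the form that belongs to $x^j$. Subtracting the two equations \eqref{foc2} gives $\fa_{\ve_j}(y^j,\varphi)=\langle f^j,\varphi\rangle$ with
\[
f^j=\kappa^{\ve_j}r^j\cX\tilde m^j+\kappa^{\ve_j}r^j\tilde z^j+\frac{\tilde b^j-b^j}{\delta_j}.
\]
The third term has norm at most $C\ve_j$, by linearity of $b$. The second has norm at most $C\sqrt{T/\ve_j}\,\ve_j$. The first is dominated by $C|\cX|\sqrt\tau e^{-c\tau}$, and $\cX\tilde m^j=\tilde x^j-\tilde z^j\to\cX\fm$ in $L^2$. Hence $f^j\to\alpha\kappa_0g\cX\fm$ in $L^2$, and Lemma \ref{lem:stable} yields
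\begin{equation}\label{ylim}
\|y^j-\cX v\|_H\to0,\qquad v:=G_Q(g\fm).
\end{equation}

Along a further subsequence, the derivatives of $x^j$, $\tilde x^j$ and $y^j$ converge a.e. We claim that
\[
\frac{|(\tilde x^j)'|-|(x^j)'|}{\delta_j}\to|\cX|v'\quad\text{a.e.}
\]
On $\{\cX\ne0\}$ both $(x^j)'$ and $(\tilde x^j)'$ eventually have the sign of $-\cX$, because $\fm'<0$. The quotient then equals $\operatorname{sign}(\cX)(y^j)'$. On $\{\cX=0\}$ its modulus is at most $|(y^j)'|\to0$. This proves the claim. The quotient is everywhere dominated by $|(y^j)'|$, so the convergence also holds in $L^2$. Taking expectations and integrating in time gives $g=\bE[|\cX|\,G_Q(g\fm)]$. By Lemma \ref{lem:rigid}, $g=0$ and hence $v=0$. This contradicts \eqref{ylim}, since $\|y^j\|_H=1$. \hfill$\Box$

\section{Balanced markets}\label{sec:bal}

We now allow positions of any size and isolate the new feedback loop. We call the market \emph{balanced} if
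\[
\bE[\cX\,|\,\vartheta]=0\quad\text{and}\quad\bE|\cX|>0,
\]
and we call an equilibrium \emph{balanced} if $\mu=0$. Without child order risk, the players do not interact at all in such an equilibrium.

For $\ell\in C_+$ let $u:=-m'$ be the optimal selling rate of a unit position. In a balanced market $\bE[\cX u]=0$, because $u$ depends only on $(\vartheta,W)$. Balanced equilibria therefore correspond one-to-one to the fixed points in $C_+$ of
\begin{equation}\label{T}
\cT\ell:=\psi*\bE\big[|\cX|u\big].
\end{equation}
A fixed point exists by Theorem \ref{thm:ex}, applied with $\gamma=0$. If round trips are costly, there are no other equilibria.

\begin{lemma}\label{lem:bal}
Let the market be balanced and let $\gamma,\rho$ be deterministic. If $2\eta_{\min}\|w\|^2+\langle w,Y^w\rangle>0$ for all nonzero $w\in L^2(0,T)$ with $\int_0^Tw\,dt=0$, then every equilibrium is balanced. For constant $\gamma,\rho$ and the kernel \eqref{exp} with $\alpha\le\min(\rho,\beta)$, this condition holds for all $\gamma$ and $T$.
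\end{lemma}

\begin{proof}
By \eqref{dec}, $\mu=-\bE[z']$. Thus $\int_0^T\mu\,dt=0$ and $2\eta_{\min}\|\mu\|^2\le2\fa(z,z)=-\langle\mu,Y^\mu\rangle$, which forces $\mu=0$. In the exponential case, $w\mapsto Y^w$ has the transfer function $\gamma(s+\beta)/((s+\rho)(s+\beta-\alpha))$. Its real part at $s=i\omega$ is a nonnegative multiple of $\beta\rho(\beta-\alpha)+(\rho-\alpha)\omega^2$. Hence $\langle w,Y^w\rangle\ge0$, by Plancherel's theorem if $\alpha<\beta$ and by continuity if $\alpha=\beta$.
\end{proof}

\subsection{Uniqueness for any strength of interaction}

None of the following conditions involves the size of $\kappa$, $\psi$ or $\cX$.

\begin{theorem}\label{thm:bal}
Let Assumption \ref{ass} hold and let the market be balanced. There is exactly one balanced equilibrium in each of the following cases:
\begin{itemize}
\item[(i)] $\eta$, $\lambda$ and $\kappa$ are deterministic;
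\item[(ii)] $\psi$ is nondecreasing on $[0,T]$;
\item[(iii)] $\psi$ is nonincreasing on $[0,T]$ and $\psi(0)\le6\psi(T)$.
\end{itemize}
\end{theorem}

Cases (ii) and (iii) rest on a deterministic estimate. It says that child order activity has elasticity at most one with respect to the relative selling rate $h=u/m$, although it need not be monotone in $h$.

\begin{lemma}\label{lem:elastic}
Let $\psi$ be as in (ii) or (iii), and let $0<t\le T$. For positive $h\in L^1(0,t)$ put
\[
F(h):=\int_0^t\psi(t-s)\,h_s\,e^{-\int_0^sh_r\,dr}\,ds .
\]
If $|\log(\tilde h/h)|\le\delta$ a.e., then $|\log(F(\tilde h)/F(h))|\le\delta$.
\end{lemma}

\begin{proof}
The conclusion consists of two inequalities that are linear in the weight $\psi(t-\cdot)$. In case (ii) this weight is a positive mixture of the functions $\mathbf 1_{[0,r]}$, and in case (iii) of the functions $1+5\cdot\mathbf 1_{(r,t]}$, where $r\in[0,t]$. It suffices to treat these weights.

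For $\theta\in[0,1]$ let $h^\theta:=h^{1-\theta}\tilde h^\theta$, $a:=\int_0^rh^\theta\,ds$ and $b:=\int_r^th^\theta\,ds$. Then $|\partial_\theta a|\le\delta a$ and $|\partial_\theta b|\le\delta b$, and $F(h^\theta)$ is a function of $(a,b)$. It is enough to prove
\begin{equation}\label{el}
a|\partial_aF|+b|\partial_bF|\le F,
\end{equation}
since this gives $|\partial_\theta F(h^\theta)|\le\delta F(h^\theta)$.

In case (ii), $F=1-e^{-a}$ and \eqref{el} is clear. In case (iii), $F=1+5e^{-a}-6e^{-a-b}$ and $\partial_bF>0$. The function $\omega(x):=(1+x)e^{-x}$ is at most $1$ on $\mathbb R$ and decreases on $[0,\infty)$. Therefore
\begin{align*}
F-a\,\partial_aF-b\,\partial_bF&=1+5\omega(a)-6\omega(a+b)\ge0,\\
F+a\,\partial_aF-b\,\partial_bF&=1+5(1-a)e^{-a}-6e^{-2a}\omega(b-a)\ge e^{-a}P(a),
\end{align*}
where $P(a):=e^a+5-5a-6e^{-a}$. The derivative of $P$ is $e^{-a}(e^a-2)(e^a-3)$, so its minimum on $[0,\infty)$ is attained at $0$ or at $\log3$. Since $P(0)=0$ and $P(\log3)=6-5\log3>0$, \eqref{el} follows.
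\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:bal}]
Let $\ell$ and $\tilde\ell$ be fixed points of $\cT$.

\textbf{Case (i).} Here $m$ is deterministic. By \eqref{foc}, $p:=\eta u$ is Lipschitz and
\begin{equation}\label{ode}
m'=-p/\eta,\qquad p'=-\Lambda m,\qquad m_0=1,\quad m_T=0 .
\end{equation}
The function $p$ is nonnegative and nonincreasing, and $p_T=0$ would imply $(m,p)\equiv0$. Hence $p$ is bounded away from zero, and so is $\tilde p$. Put $w:=\tilde p/p=\tilde u/u$. By symmetry we may assume $w_0\ge1$. We have $pw'=\tilde\Lambda(m-\tilde m)+m(w\Lambda-\tilde\Lambda)$, that is,
\[
p_tw'_t=\tilde\Lambda_t\int_0^t(w_s-1)u_s\,ds+m_t\lambda_t(w_t-1)+m_t\kappa_t\,\bE|\cX|\int_0^t\psi(t-s)(w_t-w_s)u_s\,ds .
\]
Inserting $w_t=w_0+\int_0^tw'_s\,ds$ turns this into a Volterra equation
\[
w'_t=(w_0-1)f_t+\int_0^tK(t,s)w'_s\,ds
\]
with bounded $f,K\ge0$. Its Neumann series shows that $w'\ge0$. Thus $\tilde u\ge u$. Both integrate to one, so $\tilde u=u$ and $\tilde\ell=\ell$.

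\textbf{Cases (ii) and (iii).} By \eqref{Abound}, $(1-t/T)^C\le m_t\le(1-t/T)^c$. Hence $ct\le\ell_t\le Ct$, and likewise for $\tilde\ell$. Therefore
\[
d:=\sup_{0<t<T}|\log(\tilde\ell_t/\ell_t)|<\infty .
\]
Suppose that $d>0$. Then $\tilde\Lambda\le e^d\Lambda$. We use the portfolio $m_s/m_t$ in the control problem for $\tilde A_t$. Its instantaneous impact cost is at least $\eta_{\min}/(T-t)$, so Proposition \ref{prop:KP} and \eqref{Abound} give
\[
\tilde A_t\le e^dA_t-(e^d-1)\frac{\eta_{\min}}{T-t}\le\big(e^d-c(e^d-1)\big)A_t
\]
for some constant $c\in(0,1)$. The same holds with the roles exchanged. Thus there is a constant $\delta<d$ such that $h=A/\eta$ and $\tilde h=\tilde A/\eta$ satisfy $|\log(\tilde h/h)|\le\delta$ a.e. Since $\ell_t=\bE[|\cX|F(h)]$ and $\tilde\ell_t=\bE[|\cX|F(\tilde h)]$, Lemma \ref{lem:elastic} yields $d\le\delta$, a contradiction.
\end{proof}

\subsection{Self-fulfilling runs}

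If the order flow forgets its past, then selling early makes the market quieter later. A heterogeneous population can turn this into a self-confirming loop. In the example below, type 1 fears a turbulent final period and sells early. This hurries type 2, which leaves the middle period quiet. Type 3 then postpones its trades and causes the turbulence that type 1 feared.

\begin{theorem}\label{thm:run}
Let $\psi$ be continuous and strictly positive on $[0,\infty)$ with $\psi(t)\to0$ as $t\to\infty$. Then there are a horizon $T$ and a balanced market satisfying Assumption \ref{ass} with at least two balanced equilibria. The market has three types, each with deterministic piecewise constant $\eta$ and $\kappa$, while $\lambda=0$ and $\gamma,\rho$ are arbitrary. During a fixed initial period, the type with the largest positions closes less than $2\%$ of them in one equilibrium and more than $90\%$ in the other.
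\end{theorem}

\begin{proof}
\textbf{Step 1.} Changing the unit of time or multiplying $\psi$ by a constant only rescales $\eta$ and $\kappa$ in the fixed point problem. We may thus assume that $0.4\le\psi\le0.6$ on $[0,2]$. For small $\epsilon>0$ choose $D\ge3$ with $\psi\le\epsilon^3$ on $[D-1,\infty)$, and put $T:=2D+3$. Each type $i=1,2,3$ has probability $1/3$ and holds $\pm3\epsilon^{i-1}$ shares with equal probability. Thus $\cT\ell=\psi*(u^1+\epsilon u^2+\epsilon^2u^3)$. The coefficients are as follows.
\[
\begin{array}{c|l|l}
\text{type}&1/\eta&\kappa\\\hline
1&1/100\text{ on }[0,1],\quad 1\text{ on }[T-1,T]&10^6\epsilon^{-2}\text{ on }I_1:=[2D+1,2D+2]\\
2&1\text{ on }I_2\cup[D,D+1]&256\text{ on }I_2:=[1,2]\\
3&1\text{ on }I_3\cup[2D,2D+1]&10^4\epsilon^{-1}\text{ on }I_3:=[D+1,D+2]
\end{array}
\]
Outside the listed intervals, $1/\eta$ and $\kappa$ take a small value $\delta>0$.

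The best response of each type solves \eqref{ode}. It is obtained by solving backwards from $(m_T,p_T)=(0,1)$ and dividing by the resulting value $m_0\ge1$. This also defines $u^i$ and $\cT$ for $\delta=0$. Let
\[
B:=\{\ell\in C_+:\ell\le3\|\psi\|_\infty\}.
\]
For fixed $\epsilon$, Gronwall's lemma shows that $u^i$ is bounded and Lipschitz in $(\delta,\ell)\in[0,1]\times B$ for the supremum norm. In particular, $\cT$ is a continuous compact map from $B$ to itself.

\textbf{Step 2.} Let $\delta=0$. The three types sell fractions $r_1,r_2,r_3$ at constant rates on $[0,1]$, $[D,D+1]$ and $[2D,2D+1]$, respectively. From \eqref{ode},
\[
r_1=\frac{1+K}{101+K},\qquad K:=10^6\epsilon^{-2}\int_{I_1}\ell\,dt .
\]
For $i=2,3$ we have $m''=\kappa\ell m$ on $I_i$, with $m=1$ at the left end and $m=-m'=r_i$ at the right end. Hence $1/r_i$ is increasing in $\kappa\ell$, and it equals $R(z):=\cosh z+z^{-1}\sinh z$ if $\kappa\ell\equiv z^2$. We use that $R(2)<6$, $R(4)<35$, $R(8)>10^3$ and $R(20)>10^8$.

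Define $S_-,S_+\subset B$ by the three constraints on the left of the next table. They imply the bounds on the right.
\[
\begin{array}{c|lll|lll}
&\text{on }I_2&\text{on }I_3&\text{on }I_1&r_1&r_2&r_3\\\hline
S_-&\ell\le1/64&\ell\ge\epsilon/25&\ell\le10^{-6}\epsilon^2&\le1/51&\ge1/6&\le10^{-8}\\
S_+&\ell\ge1/4&\ell\le\epsilon/625&\ell\ge10^{-3}\epsilon^2&\ge10/11&\le10^{-3}&\ge1/35
\end{array}
\]
For $v\in[0,1]$ let $\chi_v:=\int_0^1\psi(1+v-s)\,ds\in[0.4,0.6]$. By the choice of $D$,
\[
(\cT\ell)_{1+v}=r_1\chi_v+O(\epsilon),\qquad\frac{(\cT\ell)_{D+1+v}}{\epsilon}=r_2\chi_v+O(\epsilon),\qquad\frac{(\cT\ell)_{2D+1+v}}{\epsilon^2}=r_3\chi_v+O(\epsilon),
\]
with constants that depend only on $\sup\psi$. Comparing with the table, we see that for small $\epsilon$ and all $\ell\in S_\pm$ the function $\cT\ell$ satisfies the three constraints of $S_\pm$ strictly, with a margin that does not depend on $\ell$.

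\textbf{Step 3.} Fix such an $\epsilon$. By Step 1, the inclusions $\cT S_\pm\subset S_\pm$ persist for small $\delta>0$. So do the bounds $\int_0^1u^1dt<0.02$ on $S_-$ and $\int_0^1u^1dt>0.9$ on $S_+$. The sets $S_\pm$ are nonempty, closed, convex and disjoint. Schauder's theorem provides a fixed point in each.
\end{proof}

Theorems \ref{thm:bal} and \ref{thm:run} together settle the exponential case.

\begin{corollary}
Fix $\alpha,\beta>0$ and the kernel \eqref{exp}. The balanced equilibrium is unique for every horizon and every balanced market satisfying Assumption \ref{ass} if and only if $\alpha\ge\beta$. If $\alpha<\beta$, it is still unique whenever $(\beta-\alpha)T\le\log6$.
\end{corollary}

We do not claim that $\log6$ is optimal. We also do not know whether multiplicity can occur when every type has coefficients that are constant in time.

\section{From mean-field games to many player games}\label{sec:N}

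A standard argument shows that every mean-field equilibrium, including the two above, is an approximate equilibrium of the finite game.

\begin{proposition}
Let $\xi^*$ be an equilibrium of the MFG and let $\xi^{*,i}$ be its copy for player $i$. There is a constant $C$ such that, for all large $N$, all $i$ and all admissible $\xi$,
\[
J^i(\xi,\xi^{*,-i})\ge J^i(\xi^{*,i},\xi^{*,-i})-C/N .
\]
\end{proposition}

\begin{proof}
Let $\varphi:=X-X^{*,i}$, and let $J(\xi)$ denote the cost of player $i$ against $(Y^\mu,\ell)$. Freezing the other players' independent data shows that \eqref{foc} extends to round trips adapted to the joint filtration. Hence $J(\xi)\ge J(\xi^{*,i})+\eta_{\min}\|\varphi'\|^2$.

Let $\Delta:=Y^i-Y^\mu$ when nobody deviates. By independence, $\|\Delta\|\le CN^{-1/2}$. The deviation changes $Y^i$ by at most $C\|\varphi'\|/N$ in norm. Moreover, $\ell^N=\ell$ before the deviation and $\ell^N\ge(1-\frac1N)\ell$ after it. Therefore
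\[
J^i(\xi,\xi^{*,-i})-J^i(\xi^{*,i},\xi^{*,-i})\ge\eta_{\min}\|\varphi'\|^2-\|\Delta\|\,\|\varphi'\|-\frac CN\big(1+\|\varphi'\|^2\big).
\]
Minimizing over $\|\varphi'\|$ gives the claim for large $N$.
\end{proof}

\section{A deterministic benchmark model}\label{sec:bench}

\subsection{The equilibrium profile}

Let Assumption \ref{ass:large} hold with deterministic $\eta_0$ and $\kappa_0$. Then \eqref{limit} reads $\fm''=k(1-\fm)\fm$. It has the first integral $(\fm')^2=k\fm^2(1-\frac23\fm)$, so $\fm_\tau=\frac32\sech^2(\frac12\sqrt k\,\tau+\tau_0)$ with $\tanh\tau_0=1/\sqrt3$. In the sense of Theorem \ref{thm:large}(iii),
\begin{equation}\label{profile}
X^L_t\approx\frac{3L\cX}{1+2\cosh(\omega t)+\sqrt3\sinh(\omega t)},\quad\omega=\sqrt{\frac{\alpha\kappa_0L}{\eta_0}},\qquad J^L\sim\bE[\cX^2]\sqrt{\frac{\alpha\eta_0\kappa_0}{3}}\;L^{5/2}.
\end{equation}
The profile does not depend on $\lambda$, $\gamma$, $\rho$, $T$ or the proportion of buyers. It depends on the Hawkes kernel only through $\phi(0)$.

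\subsection{The cost of competition}

By \eqref{profile}, a crowd with large positions trades at once, even if the market is much more liquid later. A planner would wait, because child order risk only arises after somebody has traded. Let $J^L_{\rm soc}$ be the infimum of $J(\xi;Y^{\bE[\xi]},\psi*\bE|\xi|)$ over all admissible $\xi$.

\begin{proposition}
Let Assumptions \ref{ass} and \ref{ass:large} hold, let $\eta,\kappa$ be deterministic and continuous, and let $|\cX|=1$. Then
\[
\lim_{L\to\infty}\frac{J^L}{J^L_{\rm soc}}=\frac{5\sqrt3}{8}\,\sqrt{\frac{\eta_0\kappa_0}{\min_{t\le T}\eta_t\kappa_t}} .
\]
\end{proposition}

\begin{proof}
Put $M:=\min_t\eta_t\kappa_t$. By \eqref{drift} and \eqref{profile}, it suffices to show that the infimum of $\cE$ over all admissible strategies tends to $\frac8{15}\sqrt{\alpha M}$.

For the upper bound, fix $t<T$ and put $k_t:=\alpha\kappa_t/\eta_t$. Wait until time $t$, which adds $O(\ve)$ to $\cE$. Then follow the rescaled profile $y_\tau=\sech^2(\frac12\sqrt{k_t}\,\tau)$, cut off at the horizon as in Lemma \ref{lem:stable}. Since $(y')^2=k_t(1-y)y^2$, dominated convergence gives
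\[
\cE\to\eta_t\int_0^\infty\{(y')^2+k_t(1-y)y^2\}\,d\tau=2\sqrt{\alpha\eta_t\kappa_t}\int_0^1v\sqrt{1-v}\,dv=\tfrac8{15}\sqrt{\alpha\eta_t\kappa_t}.
\]
Now take the infimum over $t$.

For the lower bound we may assume $\cE\le C$. Fix $\delta\in(0,\frac12)$. By \eqref{cubic2}, the interval on which $\delta\le Q\le1-\delta$ has length at most $C\delta^{-3}$. On this interval $q\ge(\alpha-o(1))(Q-\delta)$, by continuity of $\psi$. Hence
\[
\cE\ge\int_0^\infty\left\{\eta^\ve(Q')^2+\kappa^\ve q\big((1-Q)^+\big)^2\right\}d\tau\ge2\sqrt{(\alpha-o(1))M}\int_\delta^{1-\delta}\sqrt{v-\delta}\,(1-v)\,dv .
\]
Letting $\ve\to0$ and then $\delta\to0$ completes the proof.
\end{proof}

For constant $\eta$ and $\kappa$ the limit is $5\sqrt3/8\approx1.08$, whatever the other parameters. It can be arbitrarily large if liquidity improves during the trading period.

\end{document}
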